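\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\C}{{\cal C}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Resolution of Simpson's paradox via approximate and non-binary common causes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Simpson's paradox the association between two events changes sign upon conditioning over a third variable $B$. Let $A$ be the joint outcome of the two events. Hovhannisyan and Allahverdyan proved that if $B$ is binary, and if a binary variable $C$ screens $A$ from $B$ exactly, then conditioning over $C$ gives the same sign as conditioning over $B$. We relax all three assumptions and find how far they can be relaxed. Both $B$ and $C$ may take any number of values. Suppose that the values of $C$ form two classes and a remainder. Within each class, the odds between outcomes of $A$ vary with $B$ and $C$ by a factor of at most $\Gamma$, and the remainder has conditional probability at most $\eps$. The data determine a number $R>1$, which for binary $B$ is the smaller of the two conditional odds ratios. If $\Gamma<(1-\eps)\sqrt R$, every odds ratio within the two classes is at least $(1-\eps)^2R/\Gamma^2>1$. For every positive data set with binary $B$, both the bound and the threshold are optimal, and two classes cannot be replaced by three. For binary $B$ we also prove the resolution, with no assumption on classes, for every common cause of minimal R\'enyi entropy. Such a cause can be ternary.
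\end{abstract}

\noindent{\bf\small Impact Statement---A hidden cause rarely has exactly two states, and it rarely accounts for all of the dependence between observed variables. A decision rule that needs both properties is hard to apply. This paper shows how large a departure from them the common cause resolution of Simpson's paradox can tolerate. The tolerance is computed directly from the observed table, and we evaluate it for published data on smoking and on COVID-19. We also show that inferring the hidden cause by minimizing its entropy leads to the same decision.}

\section{Introduction}

\IEEEPARstart{A}{n} association that holds in every subgroup of a population can be reversed in the population as a whole \cite{yule,simpson,blyth}. This is Simpson's paradox. It involves a target variable $A_1$, a control variable $A_2$, and a variable $B$ that defines the subgroups. A decision-maker has to choose between the aggregated option, which ignores $B$, and the fine-grained option, which conditions over $B$. The probabilities alone do not settle this choice \cite{lindley,pearl}.

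Hovhannisyan and Allahverdyan \cite{ha} proposed to settle it via an unobserved common cause $C$ of $A=(A_1,A_2)$ and $B$. Their main theorem selects the fine-grained option under three assumptions: $B$ is binary, $C$ is binary, and $A$ and $B$ are exactly independent given $C$. They report that ternary causes can support either option. They also pose two problems: what happens when screening is only approximate, and what is obtained when the cause is inferred, e.g.\ by minimizing its entropy. Here we treat approximate screening and minimal entropy.

Our main result, Theorem 1, applies to arbitrary $B$ and $C$. It replaces the three assumptions by one inequality between the observed odds ratios and two parameters, which measure how far $C$ is from being an exact binary cause. The theorem of Ref.~\cite{ha} is the case of zero departure. Even there the conclusion becomes stronger, since we bound the size of the association as well as its sign. Theorem 2 shows that the inequality cannot be improved for any positive data set to which the earlier theorem applies. Theorem 3 finds the exact, larger tolerance when $B$ and $C$ are binary and one conditions over $C$ alone. Theorem 4 resolves the paradox for causes of minimal entropy.

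The paper proceeds as follows. Section \ref{formo} formulates the paradox and reviews earlier results. Section \ref{common} contains Theorems 1--3. Sections \ref{smoking} and \ref{covid} apply them to two data sets. Section \ref{entropy} is devoted to minimal entropy, and we conclude in the last section. Variables take finitely many values, except in Appendix \ref{cont}, which extends Theorem 1 to continuous $B$ and $C$.

\section{Formulation of Simpson's paradox and previous works}
\label{formo}

\subsection{Formulation of the paradox via odds ratios}

Let $A_1=\{a_1,\bar a_1\}$ and $A_2=\{a_2,\bar a_2\}$, and let $B=\{b\}$ have any number of values. The paradox reads
\begin{align}
p(a_1|a_2)&<p(a_1|\bar a_2), \label{agg}\\
p(a_1|a_2,b)&>p(a_1|\bar a_2,b)\quad\text{for all } b. \label{fine}
\end{align}
The version with reversed inequalities is obtained via $a_1\leftrightarrow\bar a_1$. We call the data {\it positive} if $p(a,b)>0$ for all values $a$ of $A$ and $b$ of $B$.

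Number the four values (cells) of $A$ as
\[
1=(\bar a_1,a_2),\ \ 2=(a_1,a_2),\ \ 3=(\bar a_1,\bar a_2),\ \ 4=(a_1,\bar a_2).
\]
A {\it table} is a vector $Q=(Q_1,\dots,Q_4)\geq0$, not necessarily normalized. Inequalities between tables are meant cell by cell. The determinant and the odds ratio of $Q$ are
\begin{equation}
\det Q=Q_2Q_3-Q_1Q_4,\qquad \omega(Q)=\frac{Q_2Q_3}{Q_1Q_4}.
\end{equation}
We allow $\omega(Q)=\infty$, and a positive lower bound on $\omega(Q)$ always includes the claim $Q_2Q_3>0$. Both quantities are invariant under the renamings $1\leftrightarrow4$ and $2\leftrightarrow3$. For an event $E$, let $\omega(E)$ be the odds ratio of the table $p(A,E)$. Then $\omega(E)>1$ is equivalent to $p(a_1|a_2,E)>p(a_1|\bar a_2,E)$.

For two tables, $\det(P+P')=\det P+\det P'+\Delta(P,P')$, where
\begin{equation}
\Delta(P,P')=P_2P_3'+P_3P_2'-P_1P_4'-P_4P_1'.
\end{equation}
Call $b$ and $b'$ {\it opposed} if $\Delta<0$ for $P=p(A,b)$ and $P'=p(A,b')$. The paradox guarantees an opposed pair. Indeed, $\det p(A)<0$ is the sum of the positive numbers $\det p(A,b)$ and of the terms $\Delta$ over all pairs. Define
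\begin{equation}
R=\max_{b,\,b'\ {\rm opposed}}\ \min[\omega(b),\omega(b')]\ \geq\ \min_b\omega(b)>1.
\label{R}
\end{equation}
For binary $B$ this is just the smaller of the two odds ratios.

We need one more observable. For tables with $P_2P_3P_2'P_3'>0$ put
\begin{equation}
o_i=\frac{P_i'}{P_i},\qquad \lambda(P,P')=\frac{o_1+o_4}{o_2+o_3},
\end{equation}
with $\lambda(P,P')=\infty$ if $P$ has a zero cell, and let
\begin{equation}
\Lambda=\min[\lambda(P,P'),\lambda(P',P)].
\end{equation}
If $P$ is positive, then $\Delta=P_2P_3(o_2+o_3)-P_1P_4(o_1+o_4)$. Hence $\Delta<0$ implies $\lambda(P,P')\geq\omega(P)$, and this also holds when $P$ has a zero cell. For a pair that attains the maximum in (\ref{R}) we therefore have
\begin{equation}
\Lambda\geq R. \label{LR}
\end{equation}
Note also that $\Delta<0$ forces $P_1+P_1'>0$ and $P_4+P_4'>0$. So for an opposed pair the table $P+P'$ is positive.

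\subsection{Previous works}

\subsubsection{The binary common cause}
A common cause, or screening variable, is a variable $C$ with \cite{reich}
\begin{equation}
p(A,B|C)=p(A|C)\,p(B|C). \label{screen}
\end{equation}
We call such a $C$ an {\it exact cause}. Theorem 1 of Ref.~\cite{ha} states that for binary $B$, Eqs.~(\ref{agg}, \ref{fine}) imply $\omega(c)>1$ for both values of every binary exact cause. The proof solves (\ref{screen}) for $p(A|C)$. This inversion is also the basis of effect restoration \cite{kuroki} and of the partial identification of mixtures \cite{henry}. It is not available once (\ref{screen}) fails.

\subsubsection{Mismeasured confounders}
In epidemiology, (\ref{screen}) says that $B$ is a nondifferentially mismeasured version of the confounder $C$. Greenland \cite{greenland} noted that such errors lead to a partial loss of control over confounding, and that they distort the heterogeneity between strata. Refs.~\cite{ogburn,pena,zhang} give conditions under which the effect adjusted for $B$ lies between the crude effect and the true one. These works assume exact screening and monotonicity, and they concern effects averaged over strata. We assume neither, and our bounds hold in each stratum.

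\subsubsection{Sensitivity analysis}
The question of how strong a hidden variable must be to overturn a conclusion goes back to Cornfield {\it et al.} \cite{cornfield}; see also \cite{ding}. We follow Rosenbaum \cite{rosenbaum} in bounding a hidden dependence by an odds ratio $\Gamma$, and Horowitz and Manski \cite{hm} in allowing an unrestricted fraction $\eps$ of the population. Bounds for a differentially mismeasured exposure or outcome are given in \cite{vl}. In our problem the mismeasured variable is the one conditioned over, and its error rates are unrestricted.

\section{Approximate common causes and Simpson's paradox}
\label{common}

\subsection{Approximate screening}

Let $\Gamma\geq1$. Two tables are {\it $\Gamma$-close} if
\begin{equation}
Q_iQ_j'\leq\Gamma\,Q_jQ_i'\quad\text{for all } i,j. \label{close}
\end{equation}
The zero table is close to every table. For non-zero tables, (\ref{close}) means that the supports coincide and that $Q_i'/Q_i$ varies over the support by a factor of at most $\Gamma$. In other words, their distance in Hilbert's projective metric \cite{birkhoff} is at most $\ln\Gamma$. Two facts follow at once.

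{\it (F1)} If the tables of a family are pairwise $\Gamma$-close, then so are all their non-negative combinations, because (\ref{close}) is bilinear.

{\it (F2)} If $Q$ and $Q'\neq0$ are $\Gamma$-close and $Q_2Q_3>0$, then $\omega(Q')\geq\omega(Q)/\Gamma^2$.

{\bf Definition:} Let $0\leq\eps<1$. A variable $C$ is {\it $(\Gamma,\eps)$-binary} if its values can be divided into two classes $\C_1,\C_2$ and a remainder $\C_0$, such that

{\it (a)} for $z=1,2$, the tables $p(A,b,c)$ with arbitrary $b$ and with $c\in\C_z$ are pairwise $\Gamma$-close;

{\it (b)} $p(C\in\C_0|a,b)\leq\eps$ whenever $p(a,b)>0$.

Eq.~(\ref{screen}) is not assumed. Thus $B$ may influence $A$ directly, the values within a class may act differently on $A$, and the remainder is subject only to {\it (b)}. Nothing is assumed about how well $B$ predicts the class. A binary exact cause is $(1,0)$-binary. If $C$ has two values, one per class, then $\Gamma$ is simply a bound on the odds ratios between $A$ and $B$ given $C$.

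\subsection{An approximately binary cause resolves the paradox}

{\bf Theorem 1:} Assume (\ref{agg}, \ref{fine}), and let $C$ be $(\Gamma,\eps)$-binary with $\Gamma<(1-\eps)^2R$. Then for all $b$ and all $c\in\C_1\cup\C_2$ with $p(b,c)>0$,
\begin{equation}
\min[\omega(c),\,\omega(b,c)]\ \geq\ \frac{(1-\eps)^2R}{\Gamma^2}. \label{main}
\end{equation}
In particular, if
\begin{equation}
\Gamma<(1-\eps)\sqrt R, \label{threshold}
\end{equation}
then for all these $b$ and $c$ the fine-grained option holds:
\begin{align*}
p(a_1|a_2,c)&>p(a_1|\bar a_2,c),\\
p(a_1|a_2,b,c)&>p(a_1|\bar a_2,b,c).
\end{align*}

For $\Gamma=1$ and $\eps=0$ we get $\omega(c)\geq R>1$ for every binary exact cause, which contains the theorem of Ref.~\cite{ha}. For $\Gamma>1$ the bound is uniform: it holds however rare the value $c$ is.

The idea of the proof is as follows. Up to a factor $\Gamma$, the observed ratio $o_i$ is an affine function of the share that one class has in cell $i$. The paradox puts the extreme ratios in cells 1 and 4, with a margin $\Lambda$ that absorbs this factor. As a result, removing the appropriate class cannot lower the odds ratio.

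We start with the ordering of the ratios, which is a quantitative relative of the necessary conditions in \cite[Sec.~II-A]{ha}.

{\bf Lemma 1:} Let $P$ be positive, $P_2'P_3'>0$, and $1\leq\Gamma<\Lambda$. Name the cells so that $o_1\leq o_4$ and $o_2\leq o_3$. Then $o_1<o_2$ and $\Gamma o_3<o_4$.

{\it Proof.} Suppose $o_1\geq o_2$. Then $P'$ is positive too, and $\Lambda>1$ gives
\[
o_2+o_3<o_1+o_4,\qquad \frac1{o_2}-\frac1{o_1}<\frac1{o_4}-\frac1{o_3}.
\]
The second inequality implies $o_3>o_4$. The first then yields $o_1-o_2>o_3-o_4>0$. Since $o_1o_2\leq o_3o_4$, we get $(o_1-o_2)/(o_1o_2)>(o_3-o_4)/(o_3o_4)$, which contradicts the second. Hence $o_1<o_2$, and $\Gamma o_3<o_4+o_1-\Gamma o_2<o_4$. \hfill$\square$

We also use the identity
\begin{align*}
&(1-v_2)(1-v_3)-(1-v_1)(1-v_4)\\
&\quad=(v_4-v_2)(v_4-v_3)+(1-v_4)(v_1+v_4-v_2-v_3).
\end{align*}
It shows that $v_2,v_3\leq v_4\leq1$ and $v_2+v_3\leq v_1+v_4$ imply
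\begin{equation}
(1-v_2)(1-v_3)\geq(1-v_1)(1-v_4). \label{elem}
\end{equation}

{\bf Lemma 2:} Let $P_2P_3P_2'P_3'>0$, let $P+P'$ be positive, and let $1\leq\Gamma<\Lambda$. Suppose that
\begin{equation}
P=U+V,\qquad P'=U'+V', \label{split}
\end{equation}
where the tables $U,U'$ are $\Gamma$-close and the tables $V,V'$ are $\Gamma$-close. Then, after possibly exchanging $(U,U')$ with $(V,V')$,
\begin{equation}
\omega(U)\geq\omega(P),\qquad \omega(V')\geq\omega(P'). \label{amplify}
\end{equation}

{\it Proof.} If $U$ and $U'$ are non-zero, let $\rho$ be the smallest ratio $U_i'/U_i$ on their support. Put $\rho=0$ if $U'=0$, and $\rho=\infty$ if $U=0\neq U'$. Define $\sigma$ in the same way from $V,V'$. Whenever the constants are finite,
\begin{equation}
\rho U\leq U'\leq\Gamma\rho U,\qquad \sigma V\leq V'\leq\Gamma\sigma V. \label{rs}
\end{equation}
Exchange the two pairs, if necessary, to have $\rho\leq\sigma$. Since $P\neq0$, we have $\rho<\infty$.

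If $\sigma=\infty$, then $U=P$ and the first claim is trivial. Otherwise $P'\leq\Gamma\sigma P$, so $P$ is positive. Name the cells as in Lemma 1, and put
\[
v_i=V_i/P_i\in[0,1],\qquad \ell_i=\rho+(\sigma-\rho)v_i.
\]
Adding the two relations in (\ref{rs}) gives $\ell_i\leq o_i\leq\Gamma\ell_i$. By Lemma 1 and by $\Gamma<\Lambda$,
\begin{align*}
\max[\ell_2,\ell_3]&\leq o_3<o_4/\Gamma\leq\ell_4,\\
\ell_2+\ell_3&\leq o_2+o_3<(o_1+o_4)/\Gamma\leq\ell_1+\ell_4.
\end{align*}
Hence $\sigma>\rho$, and therefore $v_2,v_3<v_4\leq1$ and $v_2+v_3<v_1+v_4$. Since $U_i=(1-v_i)P_i$, we obtain $U_2U_3>0$, and (\ref{elem}) gives $\omega(U)\geq\omega(P)$.

If $\rho=0$, then $V'=P'$ and the second claim is trivial. Otherwise put $\rho^*=1/(\Gamma\sigma)$ and $\sigma^*=1/(\Gamma\rho)$. Then $0\leq\rho^*\leq\sigma^*<\infty$ and
\[
\rho^*V'\leq V\leq\Gamma\rho^*V',\qquad \sigma^*U'\leq U\leq\Gamma\sigma^*U'.
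\]
This is (\ref{rs}) with $P$ and $P'$ exchanged, and with $V'$ in the role of $U$. The preceding paragraph gives $\omega(V')\geq\omega(P')$. \hfill$\square$

{\it Proof of Theorem 1.} Take an opposed pair $b_1,b_2$ that attains the maximum in (\ref{R}), and discard the remainder:
\[
P=p(A,b_1,C\notin\C_0),\qquad P'=p(A,b_2,C\notin\C_0).
\]
By {\it (b)}, this multiplies every cell by a factor in $[1-\eps,1]$. Hence it multiplies $\omega$ and $\Lambda$ by at least $(1-\eps)^2$. In view of (\ref{LR}), the new tables satisfy
\[
\min[\omega(P),\omega(P'),\Lambda]\geq(1-\eps)^2R>\Gamma,
\]
and $P+P'$ is still positive. Split $P$ and $P'$ as in (\ref{split}), according to the class of $C$. By {\it (a)} and {\it (F1)}, Lemma 2 applies. Since $U$ and $V'$ come from different classes, each class has a non-negative combination of its tables with odds ratio at least $(1-\eps)^2R$. By {\it (F1)}, this combination is $\Gamma$-close to $p(A,b,c)$ and to $p(A,c)=\sum_bp(A,b,c)$ for every $c$ in that class. Now {\it (F2)} gives (\ref{main}). Finally, (\ref{threshold}) implies $\Gamma\leq\Gamma^2<(1-\eps)^2R$, so (\ref{main}) applies and its right-hand side exceeds 1. \hfill$\square$

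\subsection{The threshold and the number of classes are optimal}

Theorem 1 is sharp for each data set separately.

{\bf Theorem 2:} Let the data be positive and satisfy (\ref{agg}, \ref{fine}). Assume that they admit a binary exact cause, which is automatic for binary $B$ (take $C=B$).

{\it (i)} Let $0\leq\eps<1$, and let $1\leq\gamma<\Gamma$ or $\gamma=\Gamma=1$. There is a $(\Gamma,\eps)$-binary exact cause with at most four values, such that $\omega(c)=(1-\eps)^2R/\gamma^2$ for some $c\in\C_1$.

{\it (ii)} If $B$ is binary, then for every $\Gamma\geq1$ there is a two-valued $(\Gamma,0)$-binary $C$ with $\omega(b,c)=R/\Gamma^2$ for some $b$ and $c$.

{\it (iii)} There is a ternary exact cause with $\omega(c)<1$ for all three values.

Thus the right-hand side of (\ref{main}) is the exact infimum, and the sign can be reversed as soon as $\Gamma>(1-\eps)\sqrt R$. Part {\it (iii)} shows that the numerical counterexamples reported in \cite{ha} are not exceptional: they exist for every such data set.

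{\it Proof.} The tables $p(A,b)$ lie in the planar cone spanned by the two tables of a binary exact cause. They are not all proportional, because of the paradox. Let $P=p(A,b_1)$ and $P'=p(A,b_2)$ be the two extreme ones, so that
\begin{equation}
p(A,b)=x_bP+y_bP',\qquad x_b,y_b\geq0. \label{cone}
\end{equation}
The two terms in (\ref{cone}) define a binary exact cause $\{c_1,c_2\}$. By Theorem 1, $\omega(P)\geq R$ and $\omega(P')\geq R$. On the other hand, $p(A)$ is a non-negative combination of $P$ and $P'$ with a negative determinant, so $b_1$ and $b_2$ are opposed. Hence the smaller of the two odds ratios equals $R$; say $\omega(P)=R$. Below $\eta>0$ is sufficiently small.

{\it (i)} Put $E=\eps\,(0,P_2,P_3,0)$, $S=P-E$, and $W=\eta\,(\gamma S_1,S_2,S_3,\gamma S_4)$. Substituting $P=E+W+(S-W)$ into (\ref{cone}) splits $c_1$ into three values and preserves (\ref{screen}). Let $E$ form the remainder, let $W$ and $S-W$ form $\C_1$, and let $\C_2=\{c_2\}$. Condition {\it (b)} is clear. Condition {\it (a)} holds because $W_i/(S_i-W_i)$ varies by the factor $\gamma(1-\eta)/(1-\eta\gamma)\leq\Gamma$. Finally, $\omega(W)=(1-\eps)^2R/\gamma^2$.

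{\it (ii)} Put $W=\eta\,(\Gamma P_1,P_2,P_3,\Gamma P_4)\leq P'$ and define
\begin{align*}
p(A,b_1,c)&=P, & p(A,b_2,c)&=W,\\
p(A,b_1,\bar c)&=0, & p(A,b_2,\bar c)&=P'-W.
\end{align*}
This $C$ is $(\Gamma,0)$-binary, and $\omega(b_2,c)=R/\Gamma^2$.

{\it (iii)} Put $T=(\eta,1-\eta,\eta^3,\eta)$, $U=P-P_2T$, and $V=P'-P_2'T$. These tables are positive, and $\det T<0$. As $\eta\to0$, we have $\det U\to-P_1P_4<0$ and $\det V\to-P_1'P_4'<0$. The three terms of
\[
p(A,b)=x_bU+y_bV+(x_bP_2+y_bP_2')\,T
\]
define the required cause. \hfill$\square$

\subsection{Larger tolerances}

The extremal examples in Theorem 2 use rare values of $C$ or of $(B,C)$. More can be tolerated in two natural situations. The first is that of Ref.~\cite{ha}: $B$ and $C$ are binary, and only $\omega(c)$ matters. Here the problem can be solved exactly.

{\bf Theorem 3:} Let $B=\{b,\bar b\}$, and let the data be positive and satisfy (\ref{agg}, \ref{fine}). Put $P=p(A,b)$ and $P'=p(A,\bar b)$, name the cells so that $o_1<o_2\leq o_3<o_4$, and let $\Gamma_0=\min[o_2/o_1,\,o_4/o_3]$. Then $\Gamma_0\geq\Lambda$. Consider all $(\Gamma,0)$-binary $C=\{c,\bar c\}$ with one value per class, named so that $p(b|c)\geq p(b|\bar c)$.

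{\it (i)} If $\Gamma<\Gamma_0$, then $\inf_C\omega(c)=\omega(b)\inf F(\rho,s)$, where
\begin{equation}
F(\rho,s)=\frac{(1+\rho)^2}{(1+\Gamma\rho)(1+o_1)}\cdot\frac{(1-so_2)(1-so_3)}{(1-s\rho)(1-so_4/\Gamma)}, \label{F}
\end{equation}
and the infimum is over $o_1/\Gamma\leq\rho\leq o_1$ and $0\leq s<\Gamma/o_4$.

{\it (ii)} If $\Gamma<\Lambda$, this infimum is attained at $s=0$. If also $\Gamma\leq2$, then
\begin{equation}
\min_C\omega(c)=\omega(b)\Big[1-\Big(1-\frac1\Gamma\Big)\min_ap(\bar b|a)\Big]^2. \label{closed}
\end{equation}

{\it (iii)} If $\Gamma>\Gamma_0$, then for some $C$ one of the two odds ratios $\omega(c)$, $\omega(\bar c)$ is zero.

The formulas for $\omega(\bar c)$ follow via $b\leftrightarrow\bar b$. The proof is in Appendix \ref{proof3}.

In the second situation the odds ratio is constant within each class. For a two-valued $C$, this means that $B$ may act on $A_1$ and on $A_2$, but does not modify their odds ratio given $C$.

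{\bf Corollary:} Assume (\ref{agg}, \ref{fine}), and let $\Lambda$ refer to a pair that attains the maximum in (\ref{R}). Let $C$ be $(\Gamma,0)$-binary with
\begin{equation}
\Gamma<\min\big[\Lambda,\ (\sqrt R+\sqrt{R-1})^4\big]. \label{homog}
\end{equation}
Then each class contains a value $c$ with $\omega(b,c)>1$ for some $b$. Hence, if $\omega(b,c)$ is constant within each class, all these odds ratios exceed 1.

{\it Proof.} By Lemma 2, each class has a sum $U=\sum Q$ of non-zero tables $Q=p(A,b,c)$ with $\omega(U)\geq R$. These tables have the same support as $U$, so $Q_2Q_3>0$. Suppose that $Q_2Q_3\leq Q_1Q_4$ for all of them. We use the standard proof of the P\'olya--Szeg\H{o} inequality \cite{polya}. By (\ref{close}), the numbers $\sqrt{Q_2/Q_3}$ lie in an interval $[m,m\sqrt\Gamma]$. Expanding $(\sqrt{Q_2}-m\sqrt{Q_3})(m\sqrt{\Gamma Q_3}-\sqrt{Q_2})\geq0$, we find
\[
Q_2+m^2\sqrt\Gamma\,Q_3\leq m(1+\sqrt\Gamma)\sqrt{Q_1Q_4}.
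\]
Sum over $Q$. Apply the arithmetic--geometric mean inequality on the left and the Cauchy--Schwarz inequality on the right:
\[
2\,\Gamma^{1/4}\sqrt{U_2U_3}\leq(1+\sqrt\Gamma)\sqrt{U_1U_4}.
\]
Thus $2\sqrt R\leq\Gamma^{1/4}+\Gamma^{-1/4}$, i.e.\ $\Gamma^{1/4}\geq\sqrt R+\sqrt{R-1}$. This contradicts (\ref{homog}). \hfill$\square$

\section{Example: smoking and surviving}
\label{smoking}

We take the survey of Ref.~\cite{appleton}, grouped as in \cite{ha}. Here $a_1$ is death within 20 years, $a_2$ is smoking, and $b$ and $\bar b$ are the ages 18--64 and 65--74. The counts, which we treat as exact probabilities, are
\[
P\propto(436,97,474,65),\qquad P'\propto(7,29,28,101).
\]
They give $\omega(b)=1.622$, $R=\omega(\bar b)=1.149$, and $\Lambda=3.10$.

Ref.~\cite{ha} concludes that smoking does not help survival, provided that a binary genetic factor screens age exactly from smoking and death. Since age has an effect of its own on survival, the sensitivity to this assumption matters. The conclusion persists in the following cases.

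{\it (1)} For a factor with any number of values, it holds in both classes if $\Gamma<1.07\,(1-\eps)$. This is Theorem 1.

{\it (2)} For a two-valued factor, conditioned over alone, the exact threshold is $\Gamma\approx1.21$. This follows from (\ref{closed}), with $\min_ap(\bar b|a)=7/443$ and $\min_ap(b|a)=65/166$.

{\it (3)} If the odds ratio is constant within each class and $\eps=0$, then $\Gamma<3.1$ suffices. This is the Corollary.

Thus the conclusion is fragile against arbitrary violations of screening. It is much more stable against violations that leave the odds ratio homogeneous.

\section{Example: COVID-19, Italy {\it versus} China}
\label{covid}

Now $a_1$ is death, $a_2$ and $\bar a_2$ are China and Italy, and $b$ and $\bar b$ are the ages 60--79 and 80+ \cite{von}. According to \cite{ha}, the death rates are $0.0507$ (China) and $0.0490$ (Italy) for $b$, and $0.150$ and $0.135$ for $\bar b$. Also, $p(\bar b|a_2)=0.1017$ and $p(\bar b|\bar a_2)=0.3141$. No probability of a country is needed, since $\omega$, $o_i$ and (\ref{close}) do not depend on $p(A_2)$.

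We find $R=\omega(b)=1.037$, $\omega(\bar b)=1.131$, and $\Lambda=1.81$. The three tolerances of the previous section become approximately $1.02\,(1-\eps)$, $1.16$, and $1.8$. Hence the common cause argument for a higher death rate in China needs a cause that is very nearly binary and exact, unless one of the further assumptions is made.

\section{Simpson's paradox and common causes of minimal entropy}
\label{entropy}

Instead of assuming a form for the cause, one can select the simplest exact cause. Simplicity can be measured by the R\'enyi entropy
\[
H_\alpha(C)=\frac{1}{1-\alpha}\ln\sum_cp(c)^\alpha,\qquad 0\leq\alpha<\infty,
\]
where the sum is over values of positive probability, and $H_1$ is the Shannon entropy. The minimum of $H_1$ was introduced by Kumar, Li and El Gamal \cite{kumar}, and the minimum of $H_\alpha$ was applied to causal inference by Kocaoglu {\it et al.} \cite{koc}. For binary $B$, the minimizers of $H_0$ are precisely the binary causes. So the theorem of Ref.~\cite{ha} can be read as the case $\alpha=0$ of the following statement.

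{\bf Theorem 4:} Let $B=\{b,\bar b\}$, and let the data be positive and satisfy (\ref{agg}, \ref{fine}). For every $0\leq\alpha<\infty$, the minimum of $H_\alpha$ over all exact causes is attained. Every minimizer $C$ has at most three values. For each value $c$, either $\omega(c)\geq R$, or one of $A_1$, $A_2$ is constant given $c$. The most probable value satisfies $\omega(c)\geq R$.

Thus the fine-grained option holds for every value of $C$ at which both $A_1$ and $A_2$ vary. The bound of three values is known for $\alpha=1$, and the first step of the proof adapts the argument of \cite[Lemma 2]{kumar}.

{\it Proof.} The case $\alpha=0$ follows from Theorem 1, so let $\alpha>0$. Then $H_\alpha$ is strictly Schur-concave: it strictly decreases when probability is moved from one value to another that is at least as probable. Put $P=p(A,b)$ and $P'=p(A,\bar b)$. By Lemma 1 we may assume $o_1<o_2\leq o_3<o_4$.

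An exact cause is specified by tables $T^c=p(A,c)$ and numbers $\theta_c=p(b|c)\in[0,1]$ with
\begin{equation}
\sum_cT^c=P+P',\qquad \sum_c\theta_cT^c=P. \label{constraints}
\end{equation}
Fix $k\geq3$. The causes with at most $k$ values form a compact set. Take any minimizer on this set, and omit values of zero probability. For two values $c\neq d$, the change
\[
T^c\to T^c+\eta T^d,\quad T^d\to(1-\eta)T^d,\quad \theta_d\to\frac{\theta_d-\eta\theta_c}{1-\eta}
\]
preserves (\ref{constraints}) and moves probability from $d$ to $c$. It is admissible for small $\eta>0$ if $\theta_d=\theta_c$ or if $0<\theta_d<1$. Hence the $\theta_c$ are distinct, and a value with $0<\theta_d<1$ is strictly more probable than every other value. So there is at most one such value, and there are at most three values in total. In particular, the minimum does not depend on $k$, and it is the global minimum.

If all $\theta_c$ are 0 or 1, then $C=B$ and we are done. Otherwise, let $T$ and $\theta\in(0,1)$ describe the most probable value. The other two values have the tables
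\[
U=P-\theta T,\qquad V=P'-(1-\theta)T,
\]
which may vanish. If $U_i>0$ and $V_i>0$ for some cell, then increasing $T_i$ moves probability to the most probable value, which is impossible at a minimum. Hence, with $t=(1-\theta)/\theta$,
\[
\theta T_i=P_i\min[1,o_i/t],\qquad U_i=P_i\max[0,1-o_i/t].
\]

Consider $T$ first. If $t\leq o_3$, the factor $\min[1,o_i/t]$ equals 1 in cells 3 and 4, and it is at least as large in cell 2 as in cell 1. Thus $\omega(T)\geq\omega(P)\geq R$. If $t>o_3$, write $(1-\theta)T_i=P_i'\min[1,t/o_i]$. This factor equals 1 in cells 1 and 2, and it is at least as large in cell 3 as in cell 4. Thus $\omega(T)\geq\omega(P')\geq R$.

Now consider $U$. If $t\leq o_3$, it is supported on cells 1 and 2. However the cells were renamed, these two share a value of $A_1$ or of $A_2$, and that variable is then constant. If $o_3<t\leq o_4$, then $U_2U_3>0=U_4$, so $\omega(U)=\infty$. If $t>o_4$, then $\Lambda>1$ lets us apply (\ref{elem}) with $v_i=o_i/t$, which gives $\omega(U)\geq\omega(P)\geq R$. The table $V$ is treated via $b\leftrightarrow\bar b$. \hfill$\square$

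The minimizer need not be binary, so Theorem 4 covers causes that Ref.~\cite{ha} does not. Take
\[
P=\tfrac1{154}(24,19,19,15),\qquad P'=\tfrac1{154}(15,19,19,24).
\]
The paradox holds, since $19^2>24\cdot15$ and $38^2<39^2$. The choice $\theta=1/2$ above gives a ternary cause with probabilities $\frac1{154}(136,9,9)$ and $H_1<0.45$. For a binary cause, each $p(b|a)$ is an average of $\theta_c$ and $\theta_{\bar c}$, so we may assume $\theta_c\geq24/39$ and $1-\theta_{\bar c}\geq24/39$. Since $p(b)=1/2$, both $p(c)$ and $p(\bar c)$ are at most $13/16$. Hence $H_1>0.48$ for every binary cause, and the minimizer is ternary.

\section{Conclusion}

The common cause resolution of Simpson's paradox does not need exact screening, a binary $B$, or a strictly binary $C$. It holds whenever the values of $C$ cluster into two classes in the sense of (\ref{threshold}). For positive data with binary $B$ this threshold is exact, and an unrestricted third class always allows a complete reversal. For the same data, the resolution also holds for every cause of minimal R\'enyi entropy. The parameters $\Gamma$ and $\eps$ remain assumptions about an unobserved variable. What the data provide is the range of these parameters over which the decision is safe.

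Three questions remain. First, when $B$ has more than two values and the data admit no binary exact cause, Theorem 1 is valid but need not be sharp for the given data. Second, our proof of Theorem 4 relies on $B$ being binary. Third, we have not treated approximate screening for the Gaussian version of the paradox, whose exact-screening case is Theorem 2 of Ref.~\cite{ha}.

\onecolumn
\appendices

\section{Proof of Theorem 3}
\label{proof3}

Lemma 1, applied to $(P,P')$ and to $(P',P)$, gives $\Gamma o_3<o_4$ and $\Gamma o_1<o_2$ for every $1\leq\Gamma<\Lambda$. This justifies the ordering of the cells and shows that $\Gamma_0\geq\Lambda$.

{\it (i) Lower bound.} Let $\Gamma<\Gamma_0$. Split $P$ and $P'$ as in (\ref{split}) according to the value of $C$, and choose $\rho\leq\sigma$ as in the proof of Lemma 2. From (\ref{rs}) we have $\rho\leq o_1$ and $\sigma\geq o_4/\Gamma$. Hence $\Gamma\rho<o_2\leq o_3<\sigma$. The odds of $\bar b$ against $b$ are at most $\Gamma\rho$ for the pair $(U,U')$, and at least $\sigma$ for the pair $(V,V')$. So $p(A,c)=T:=U+U'$.

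Put $s=1/\sigma\in[0,\Gamma/o_4]$. Then $s\rho<1$, $so_3<1$, and $sV'/\Gamma\leq V\leq sV'$. Substituting $V_i=P_i-U_i$ and $V_i'=o_iP_i-U_i'$, and using $\rho U_i\leq U_i'\leq\Gamma\rho U_i$, we get
\begin{equation}
\frac{1-so_i}{1-s\rho}\leq\frac{U_i}{P_i}\leq\frac{1-so_i/\Gamma}{1-s\rho},
\qquad\text{hence}\qquad
\frac{(1+\rho)(1-so_i)}{1-s\rho}\leq\frac{T_i}{P_i}\leq\frac{(1+\Gamma\rho)(1-so_i/\Gamma)}{1-s\rho}.
\label{Tb}
\end{equation}
If $s=\Gamma/o_4$, then $T_4=0<T_2T_3$ and $\omega(T)=\infty$. So let $s<\Gamma/o_4$. Use the lower bound in (\ref{Tb}) for cells 2 and 3, and the upper bound for cell 4. If $\rho\geq o_1/\Gamma$, use $T_1\leq P_1+P_1'=(1+o_1)P_1$ for cell 1. This gives $\omega(T)\geq\omega(P)F(\rho,s)$. If $\rho<o_1/\Gamma$, use the upper bound in (\ref{Tb}) for cell 1 as well:
\[
\frac{\omega(T)}{\omega(P)}\geq\Big(\frac{1+\rho}{1+\Gamma\rho}\Big)^2\frac{(1-so_2)(1-so_3)}{(1-so_1/\Gamma)(1-so_4/\Gamma)}\geq F(o_1/\Gamma,s).
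\]
The last step holds because $(1+\rho)/(1+\Gamma\rho)$ is non-increasing in $\rho$.

{\it Attainment.} Given $o_1/\Gamma\leq\rho\leq o_1$ and $0\leq s<\Gamma/o_4$, define
\[
U_1=P_1,\quad U_1'=P_1';\qquad
U_i=P_i\frac{1-so_i}{1-s\rho},\quad U_i'=\rho U_i\quad(i=2,3);\qquad
U_4=P_4\frac{1-so_4/\Gamma}{1-s\rho},\quad U_4'=\Gamma\rho U_4.
\]
The ratios $U_i'/U_i$ lie in $[\rho,\Gamma\rho]$. For $V=P-U$ and $V'=P'-U'$ we find
\[
V_1=V_1'=0;\qquad
V_i'=P_i\frac{o_i-\rho}{1-s\rho},\quad V_i=sV_i'\quad(i=2,3);\qquad
V_4'=P_4\frac{o_4-\Gamma\rho}{1-s\rho},\quad V_4=\frac{s}{\Gamma}V_4'.
\]
These tables are non-negative and $\Gamma$-close. So the four tables define an admissible $C$, and $\omega(c)=\omega(U+U')=\omega(P)F(\rho,s)$.

{\it (ii)} Let $\Gamma<\Lambda$ and put $v=(s\rho,\,so_2,\,so_3,\,so_4/\Gamma)$. Then $v_2,v_3\leq v_4<1$ and $v_2+v_3\leq s(o_1+o_4)/\Gamma\leq v_1+v_4$. By (\ref{elem}), the second factor in (\ref{F}) is at least 1, which is its value at $s=0$. The derivative of the first factor with respect to $\rho$ has the sign of $2+\Gamma\rho-\Gamma$. For $\Gamma\leq2$ the minimum is therefore at $\rho=o_1/\Gamma$, where $F=(1+o_1/\Gamma)^2/(1+o_1)^2$. This is (\ref{closed}), because $o_1/(1+o_1)=\min_ap(\bar b|a)$.

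{\it (iii)} By the symmetry $b\leftrightarrow\bar b$, we may assume $\Gamma>o_4/o_3$. Take $U'=0$, $V'=P'$, $V_3=P_3$, and $V_i=P_i'/(\Gamma o_3)<P_i$ for $i\neq3$. The ratios $V_i'/V_i$ equal $o_3$ or $\Gamma o_3$, so $V$ and $V'$ are $\Gamma$-close. The table $U=P-V$ vanishes in cell 3 only. Hence $\omega(U+U')=0$. \hfill$\square$

\section{Theorem 1 for continuous $B$ and $C$}
\label{cont}

Let $B$ and $C$ take values in standard Borel spaces, and let (\ref{fine}) hold almost surely. Conditions {\it (a)} and {\it (b)} now read as follows. For $z=1,2$ there is a set $S_z$ of pairwise $\Gamma$-close tables such that $p(A|B,C)\in S_z$ almost surely on the event $C\in\C_z$. Also, $p(A,C\in\C_0|B)\leq\eps\,p(A|B)$ almost surely.

Let $K_z$ be the closed convex cone generated by $S_z$. Its tables are pairwise $\Gamma$-close, by {\it (F1)} and continuity. Conditional expectations preserve closed convex sets. Hence $p(A,C\in\C_z|B)\in K_z$ almost surely, and $p(A|C)\in K_z$ almost surely on $C\in\C_z$.

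If $B'$ is an independent copy of $B$, then the mean of $\Delta(p(A|B),p(A|B'))$ equals $2\det p(A)<0$. So $B$ and $B'$ are opposed with positive probability. Define $R>1$ as the essential supremum of $\min[\omega(B),\omega(B')]$ on this event, and assume $\Gamma<(1-\eps)^2R$. Take any $R'<R$ with $\Gamma<(1-\eps)^2R'$. There is an opposed pair, outside the exceptional null sets, whose two odds ratios exceed $R'$. For this pair, the proof of Theorem 1 shows that every non-zero table in $K_1\cup K_2$ has odds ratio at least $(1-\eps)^2R'/\Gamma^2$. Letting $R'\to R$ gives (\ref{main}) almost surely on $C\in\C_1\cup\C_2$.

\end{document}
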